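# A Short Proof for Linear Time $k$-means with Multi-Swap Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search with $k$-means++ sampling gives a constant approximation for the $k$-means problem in time linear in the data size. Huang, Feng, Huang, Xu and Wang (NeurIPS 2023) proved that their algorithm with swap size $t$ has expected ratio $50(1+\frac1t)+\epsilon$. Their analysis, like the shorter one of Beretta, Cohen-Addad, Lattanzi and Parotsidis (NeurIPS 2023), sorts the optimal clusters into good and bad ones and bounds the probability of sampling near the center of a good cluster. In this paper, we give a proof that needs neither step. We write one inequality for each data point and average it over each optimal cluster. For the unchanged algorithm and every $t\ge1$, an iteration then succeeds with probability at least $\frac19$ whenever the cost exceeds 50 times the optimum. Hence $O(k\log(\epsilon^{-1}\log k))$ iterations give expected ratio $50+\epsilon$. This implies the theorem of Huang et al. at full strength.

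## 1 Introduction

Clustering asks for a partition of a dataset into groups of similar points, and $k$-means is among its most studied formulations. The input is a set $P\subset\mathbb R^d$ of $n$ points, and the task is to choose a set $C$ of at most $k$ centers minimizing $\sum_{p\in P}\min_{c\in C}\|p-c\|^2$.

Lloyd's heuristic [12] is popular for this problem but has no worst-case guarantee. Kanungo et al. [9], building on Arya et al. [3], obtained ratio $9+\epsilon$ by local search over a large set of candidate centers. The $k$-means++ seeding of Arthur and Vassilvitskii [2] takes time linear in $n$ and has expected ratio $O(\log k)$.

Lattanzi and Sohler [11] combined the two methods. Their LS++ algorithm repeatedly samples a point by the $k$-means++ rule and makes the best swap involving it, if that lowers the cost. It reaches expected ratio 509 in $O(k\log\log k)$ rounds. Choo et al. [5] showed that $\epsilon k$ rounds already give a constant ratio, and Jiang et al. [8] adapted the method to almost-linear time for all $k$. Huang et al. [7] introduced the MLS algorithm, which samples $t$ points per round, and proved expected ratio $50(1+\frac1t)+\epsilon$. In the same year, Beretta et al. [4] proved ratios of about 26.65 for single swaps and 10.48 for large swaps, with constant probability.

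However, bounding the probability that a round succeeds takes several stages in these analyses. The proof in [7] uses three kinds of matched swaps, nested case distinctions, and an estimate for hitting several optimal clusters at once. The simplest proof we know is the single-swap case of [4], which has four steps.

1. Set aside the optimal clusters whose current cost is small.
2. Pair optimal centers with current centers, and bound the cost of reassigning points.
3. Define the *core* of an optimal cluster as the points near its center. Show by Markov's inequality that the core of a poorly served cluster has a constant share of its sampling weight, in the manner of [1, 11].
4. Classify swaps and optimal centers as good or bad, and show that the good clusters have a constant share of the total weight.

### 1.1 Our Contributions

In this paper, we keep step 2 and replace steps 1, 3 and 4 by one inequality (Lemma 5). The idea is to bound the weight of the points that give a successful swap without finding out where they lie. Let $q$ be any point of an optimal cluster. If swapping $q$ in fails, the failure gives an upper bound on the current cost of the cluster. If it succeeds, the triangle inequality gives a similar bound, with an extra term proportional to the sampling weight of $q$. After averaging over $q$, the extra terms add up to twice the total weight of the successful points, which is the quantity we need.

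The other ingredients are known, and we prove them for completeness. The pairing and the reassignment bound (Lemmas 3 and 4) are due to Kanungo et al. [9]. They are also used in [4], and we present the pairing as Gupta and Tangwongsan [6] do. Summing a relaxed triangle inequality over an optimal cluster comes from [2], where it bounds a sampling weight from above. We use it in the opposite direction. A different point-by-point accounting of sampling weight appears in Kaplan and Naori's recent analysis of seeding [10]. The passage from one iteration to many is a standard drift argument, as in [11]. Our contributions are the following.

- We give a short proof of the main theorem of [7]. The only result used without proof is the $k$-means++ guarantee for the initial solution, which [4, 7, 11] also use.
- We show that the same lines, with other parameters, recover the single-swap ratio of [4] (Section 3.2). Thus the simplification does not depend on the slack in the constant 50.

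That single swaps can achieve a ratio below 50 was already shown in [4], so our contribution is the proof and not the ratio. Table 1 compares the analyses.

| Result | Ratio | Success probability | Iterations | Cores and good clusters |
|---|---|---|---|---|
| [11] | $509$ | $1/1000$ | $O(k\log\log k)$ | used |
| [7] | $50(1+\frac1t)+\epsilon$ | $\Omega(k^{-t})$ | $O(k^{t+1}\log(\epsilon^{-1}\log k))$ | used |
| [4], single swap | $\approx26.65$ | $\Omega(1)$ | $O(k\log\log k)$ | used |
| Theorem 2 | $50+\epsilon$ | $1/9$ | $O(k\log(\epsilon^{-1}\log k))$ | not used |
| Section 3.2, LS++ | $\approx26.65$ | $\Omega(1)$ | $O(k\log\log k)$ | not used |

Table 1: Analyses of sampling-based local search. The ratio of [4] is stated with constant probability, and the others in expectation.

## 2 Preliminaries

We follow the notation of [7]. Write $d(p,q)=\|p-q\|^2$ and $\Delta(A,B)=\sum_{p\in A}\min_{q\in B}d(p,q)$. We assume that $P$ has more than $k$ distinct points, since otherwise the seeding already reaches cost zero. Fix an optimal solution with cost $Opt$, clusters $P_1^*,\dots,P_k^*$ and centers $c_1^*,\dots,c_k^*$. Each $P_h^*$ is nonempty, and $c_h^*$ is its centroid. The next two lemmas are folklore.

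**Lemma 1** *Let $Q\subset\mathbb R^d$ be finite and nonempty, with centroid $\mu$. For every $c\in\mathbb R^d$, we have $\Delta(Q,\{c\})=\Delta(Q,\{\mu\})+|Q|\,d(\mu,c)$. Consequently, $\frac1{|Q|}\sum_{q\in Q}\Delta(Q,\{q\})=2\Delta(Q,\{\mu\})$.*

**Proof** Expand $\|(p-\mu)+(\mu-c)\|^2$ and sum over $p\in Q$. The cross terms cancel. Averaging over $c\in Q$ gives the second claim. $\square$

**Lemma 2** *For $x,y\in\mathbb R^d$, a finite nonempty set $C\subset\mathbb R^d$ and $\lambda>0$, we have $\Delta(\{x\},C)\le(1+\lambda)\,d(x,y)+(1+\frac1\lambda)\,\Delta(\{y\},C)$.*

**Proof** Let $c\in C$ be nearest to $y$. Square $\|x-c\|\le\|x-y\|+\|y-c\|$ and use $2ab\le\lambda a^2+b^2/\lambda$. $\square$

**Theorem 1** [2] *Algorithm 1 runs in time $O(ndk)$, and its output satisfies $E[\Delta(P,C)]\le8(\ln k+2)\,Opt$.*

A *$D^2$-sample* with respect to $C$ is a random point that equals $q\in P$ with probability $\Delta(\{q\},C)/\Delta(P,C)$.

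---

**Algorithm 1** $k$-means++ [2]

**Input**: $P$ and $k$. **Output**: A set $C$ of $k$ centers.

1. Let $C$ consist of one uniformly random point of $P$.
2. While $|C|<k$, add a $D^2$-sample with respect to $C$.
3. Return $C$.

---

## 3 Linear Time Local Search via Averaging over Data Points

The general idea of the proof is to follow only the first point sampled in an iteration, and only the single swaps that bring it in. The MLS algorithm is restated as Algorithm 2. Its cost never increases. Also, $|C|=k$ throughout, because a $D^2$-sample never lies in $C$.

---

**Algorithm 2** MLS [7]

**Input**: $P$, $k$, a number of iterations $T$, and a swap size $t$. **Output**: A set $C$ of $k$ centers.

1. Compute $C$ by Algorithm 1.
2. Repeat $T$ times:
   - (a) Let $I$ be the set of $t$ independent $D^2$-samples with respect to $C$.
   - (b) If some $U\subseteq I$ and $V\subseteq C$ with $|U|=|V|$ satisfy $\Delta(P,(C\setminus V)\cup U)<(1-\frac1{100k})\Delta(P,C)$, take any such pair and replace $C$ by $(C\setminus V)\cup U$.
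3. Return $C$.

---

**Theorem 2** *Let $t\ge1$ and $\epsilon>0$.*

*(i) Suppose that an iteration of Algorithm 2 starts from centers $C$ with $\Delta(P,C)>50\,Opt$. With probability at least $\frac19$, it ends with centers $C'$ such that $\Delta(P,C')<(1-\frac1{100k})\Delta(P,C)$.*

*(ii) If $T\ge900k\ln\frac{8(\ln k+2)}{\epsilon}$, then the output has expected cost at most $(50+\epsilon)\,Opt$.*

The main theorem of [7] (Theorem 2 there) asserts the decrease in (i) with probability $\Omega(k^{-t})$ when $\Delta(P,C)>50(1+\frac1t)Opt$. It also asserts expected ratio $50(1+\frac1t)+\epsilon$ after $O(k^{O(t)}\log(\epsilon^{-1}\log k))$ iterations. Both assertions follow at once from the statement above.

### 3.1 Analysis

In this subsection, we fix the set $C$ of centers at the start of an iteration. The proofs of the three lemmas are in Appendix A.

**Definition 1** *Good point. A point $q\in P$ is good if $\Delta(P,(C\setminus\{c\})\cup\{q\})<(1-\frac1{100k})\Delta(P,C)$ for some $c\in C$. The set of good points is denoted by $G$.*

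The iteration makes a swap whenever its first sample is good, and that sample is good with probability $\Delta(G,C)/\Delta(P,C)$. Our goal is therefore a lower bound on $\Delta(G,C)$.

For $x\in\mathbb R^d$, fix a nearest center $s_x\in C$. For $p\in P_h^*$, let $o_p=c_h^*$. A point $p$ that loses its center can be sent to $s_{o_p}$, provided that this center stays open.

**Definition 2** *Reassignment cost. For $c\in C$, let*
$$\zeta(c)=\sum_{p\in P:\ s_p=c}\big(d(p,s_{o_p})-d(p,s_p)\big).$$

Every term of this sum is nonnegative, by the choice of $s_p$. The following two lemmas are the classical part of the argument [9, 6].

**Lemma 3** *$\sum_{c\in C}\zeta(c)\le7\,Opt+\frac15\Delta(P,C)$.*

**Lemma 4** *There is a list $c_1,\dots,c_k$ of centers of $C$, with no center appearing more than twice, such that for every $h$ and every $q\in P$,*
$$\Delta(P,(C\setminus\{c_h\})\cup\{q\})\le\Delta(P,C)-\Delta(P_h^*,C)+\Delta(P_h^*,\{q\})+\zeta(c_h).$$

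We now come to the new step. Every point of an optimal cluster gives an upper bound on the current cost of that cluster. For a point that is not good, the bound comes from Lemma 4. For a good point, it comes from Lemma 2.

**Lemma 5** *For every $h$ and every $q\in P_h^*$,*
$$\Delta(P_h^*,C)\le2\Delta(P_h^*,\{q\})+\zeta(c_h)+\frac{\Delta(P,C)}{100k}+2|P_h^*|\,\Delta(\{q\},C)\,\mathbf 1[q\in G].$$

Average this inequality uniformly over $q\in P_h^*$. By Lemma 1, we get
$$\Delta(P_h^*,C)\le4\Delta(P_h^*,\{c_h^*\})+\zeta(c_h)+\frac{\Delta(P,C)}{100k}+2\Delta(G\cap P_h^*,C).$$
Since $\zeta\ge0$ and no center is listed more than twice, Lemma 3 gives $\sum_h\zeta(c_h)\le14\,Opt+\frac25\Delta(P,C)$. Summing over $h$ therefore yields
$$\Delta(P,C)\le18\,Opt+\frac{41}{100}\Delta(P,C)+2\Delta(G,C).\tag{1}$$
If $\Delta(P,C)>50\,Opt$, then (1) implies
$$\frac{\Delta(G,C)}{\Delta(P,C)}\ge\frac12\Big(\frac{59}{100}-\frac{18}{50}\Big)=\frac{23}{200}>\frac19.\tag{2}$$
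This proves part (i) of Theorem 2. Part (ii) follows from a linear recurrence for the expected cost, given in Appendix A.

**Running Time Analysis.** Let $t$ be a constant, as in [7]. In each iteration, time $O(ndk)$ suffices to find the $\min\{t+1,k\}$ nearest centers of every point and to draw the samples. Each of the $O(k^t)$ pairs $(U,V)$ can then be evaluated in time $O(nd)$. By Theorem 2, the total time is $O(ndk^{t+1}\log(\epsilon^{-1}\log k))$. This is within the bound $O(ndk^{2t+1}\log(\epsilon^{-1}\log k))$ of [7].

### 3.2 Sharpening the Constants

This subsection is not needed for Theorem 2. Replace $\frac1{100}$ in Definition 1 by $\gamma\in(0,1)$. Apply Lemma 2 with a general parameter $\lambda$ in the proof of Lemma 3, and with a parameter $\delta$ in the proof of Lemma 5. The bound in Lemma 3 becomes $(2+\lambda)Opt+\frac1\lambda\Delta(P,C)$, and the two factors 2 in Lemma 5 become $1+\delta$ and $1+\frac1\delta$. Thus (1) becomes
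$$\Big(1+\frac1\delta\Big)\Delta(G,C)\ge\Big(1-\gamma-\frac2\lambda\Big)\Delta(P,C)-(6+2\lambda+2\delta)\,Opt.\tag{3}$$

Take $\lambda=2+\sqrt{10}$, so that $6+2\lambda=(1-\frac2\lambda)\lambda^2$, and fix any $\alpha>\lambda^2\approx26.65$. For sufficiently small $\gamma$ and $\delta$ depending only on $\alpha$, inequality (3) gives $\Delta(G,C)/\Delta(P,C)=\Omega_\alpha(1)$ whenever $\Delta(P,C)>\alpha\,Opt$. LS++ makes the best swap for its sample, so a good sample lowers its cost by at least a $\gamma/k$ fraction. The recurrence in the proof of Theorem 2 then gives expected ratio $\alpha+\epsilon$ for LS++ after $O_\alpha(k\log(\epsilon^{-1}\log k))$ rounds. The constant $(2+\sqrt{10})^2$ is the single-swap value in [4, Theorem 3].

## 4 Conclusion

In this paper, we prove the guarantee of the MLS algorithm by averaging one inequality over the points of each optimal cluster. The proof needs no cores, no classification of clusters by cost, and no analysis of simultaneous samples. It does not recover the ratio 10.48 that [4] obtains from large swaps. A natural question is whether averaging over tuples of points gives an equally short proof of that bound.

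## A Missing Proofs in Section 3

**Proof of Lemma 3** Apply Lemma 1 to each $P_h^*$ with $c=s_{c_h^*}$. Then apply Lemma 2 with $x=o_p$, $y=p$ and $\lambda=5$. This gives
$$\sum_{p\in P}d(p,s_{o_p})=Opt+\sum_{p\in P}\Delta(\{o_p\},C)\le Opt+6\,Opt+\frac65\Delta(P,C).$$
Subtracting $\sum_{p\in P}d(p,s_p)=\Delta(P,C)$ proves the lemma. $\square$

**Proof of Lemma 4** We choose the list so that
$$c_h\ne s_{c_j^*}\quad\text{for all }j\ne h.\tag{4}$$
If $s_{c_h^*}$ occurs only once among $s_{c_1^*},\dots,s_{c_k^*}$, set $c_h=s_{c_h^*}$. Suppose that $u$ indices remain. They contribute at most $u/2$ distinct centers to this sequence, so at least $k-(k-u)-u/2=u/2$ centers of $C$ do not occur in it at all. Assign such centers to the remaining indices, using each at most twice. Then (4) holds.

Now remove $c_h$ and add $q$. Send all points of $P_h^*$ to $q$, which changes their cost by $\Delta(P_h^*,\{q\})-\Delta(P_h^*,C)$. Send each $p\notin P_h^*$ with $s_p=c_h$ to $s_{o_p}$, which is still open by (4). This adds at most $\zeta(c_h)$, because all terms of $\zeta(c_h)$ are nonnegative. Every other point keeps its center. $\square$

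**Proof of Lemma 5** If $q\notin G$, the left side of the inequality in Lemma 4 is at least $(1-\frac1{100k})\Delta(P,C)$. Rearranging gives
$$\Delta(P_h^*,C)\le\Delta(P_h^*,\{q\})+\zeta(c_h)+\frac{\Delta(P,C)}{100k}.$$
If $q\in G$, sum Lemma 2 over $x\in P_h^*$, with $y=q$ and $\lambda=1$, to get
$$\Delta(P_h^*,C)\le2\Delta(P_h^*,\{q\})+2|P_h^*|\,\Delta(\{q\},C).$$
In either case the claim follows, since all terms on its right side are nonnegative. $\square$

**Proof of Theorem 2** By (2), the first sample $q$ is good with probability at least $\frac19$. In that case $U=\{q\}$ and some $V=\{c\}$ pass the test in step 2(b). The algorithm therefore makes a swap, and any swap it accepts achieves the decrease in (i).

For (ii), let $\Delta_i$ be the cost after $i$ iterations, and let $\beta=\frac1{900k}$. Conditioned on the run up to that time,
$$E[\Delta_{i+1}]\le(1-\beta)\Delta_i+50\beta\,Opt.$$
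If $\Delta_i>50\,Opt$, this follows from (i) and $\Delta_{i+1}\le\Delta_i$. Otherwise it follows from $\Delta_{i+1}\le\Delta_i=(1-\beta)\Delta_i+\beta\Delta_i$. Taking expectations, and using induction and Theorem 1, we obtain
$$E[\Delta_T]\le50\,Opt+(1-\beta)^TE[\Delta_0]\le50\,Opt+8(\ln k+2)e^{-\beta T}Opt\le(50+\epsilon)\,Opt.\qquad\square$$
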